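# THE CRITICAL QUANTILE LEVEL OF NESTED PARTITION SEARCH IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-based nested partition search targets the grid cell with the lowest $\delta$-quantile of the objective. That cell is known to contain the global minimizer when $\delta$ is below some critical level $\delta^*$. This paper studies the size of $\delta^*$ in high dimension $n$, for a randomly shifted cubic grid and a convex quadratic with bounded condition number. We prove that $n^{2/3}(\delta^*)^{1/n}$ stays bounded away from zero in probability. For densely coupled quadratics, such as random rotations of a fixed nonconstant spectrum, it has a Weibull limit with shape $3/2$. If the off-diagonal entries carry a fixed share of the Hessian's squared Frobenius norm, every fixed $\delta$ selects a wrong cell with probability tending to one. These results extend to continuous functions with a unique nondegenerate interior minimizer when the cell size tends to zero first. For quadratics, half-overlapping cells raise the safe level to $(c/\log n)^{n/2}$.

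## 1 INTRODUCTION

Nested partition methods repeatedly subdivide the region that looks most promising (Shi and Ólafsson 2000). Linz, Huang, and Zabinsky (2016) rank regions by a low quantile of the objective, so their search aims at the cell of the finest partition with the lowest $\delta$-quantile. Their Theorem 2 shows that, for a Lipschitz objective, this cell contains the global minimizer for all $\delta$ below some $\delta^*$. We ask how large $\delta^*$ is when the minimizer has a typical position in the grid.

The question affects how the method is used. Their quantile estimator is simply the best sampled value until a cell holds about $1/\delta$ points. Their proof certifies a level equal to the relative volume of a ball around the minimizer that stays inside one cell. The nearest cell wall typically lies at a distance of order $1/n$ cell widths, so this level is about $n^{-3n/2}$.

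Later work uses quantiles in probabilistic branch and bound (Huang et al. 2022), budget allocation (Lin, Matta, and Du 2020), and adaptive search (Linz and Zabinsky 2022). We know of no sharper estimate of $\delta^*$. The closest result in spirit is by Anikin et al. (2026), who show that halving a box according to gradient signs always retains the minimizer of a quadratic only if the Hessian is diagonal. Theirs is a worst-case result for a different selection rule. Ji (2026) obtains limit laws for a high-dimensional ball in a randomly shifted lattice, but counts lattice points instead of comparing cells.

We give an asymptotic formula for the distribution of $\delta^*$ at the scale $n^{-2n/3}$, valid for every sequence of quadratics with bounded condition number. It shows that $\delta^*$ is typically at least of this order, up to a factor $e^{O(n)}$, and that dense coupling attains it. The proof uses the cavity idea of removing one constraint and computing the effect of the others (Mézard, Parisi, and Virasoro 1987). It also uses an analogue of the formula of Tallis (1961) for the mean of a truncated normal vector. All results concern exact quantiles.

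## 2 BASIC MODEL

Tile $\mathbb R^n$ by closed unit cubes, called cells, and shift the grid by a uniform random vector. Let $f(x)=x^\top Hx$, where $H=H_n$ is positive definite with condition number at most a fixed $\kappa$. By homogeneity, the cell size does not affect the ranking of cells, and we may assume $\det H=1$. The eigenvalues of $H$ and $\Gamma=H^{-1}$ then lie in $[1/\kappa,\kappa]$.

For $X$ uniform on a cell $\sigma$, let $y(\delta,\sigma)=\min\{y:P(f(X)\le y)\ge\delta\}$. The *home cell* $\sigma_0$ is the cell containing the minimizer $0$. A level $\delta\in(0,1)$ is *correct* if $y(\delta,\sigma_0)<y(\delta,\sigma)$ for every other cell $\sigma$. Define

$$\delta^*=\sup\{\delta:\text{ every level in }(0,\delta]\text{ is correct}\}.$$

Write $\mathbf v$ for volume and $K_s=\{f\le ns^2\}$. Stirling's formula gives $\mathbf v(K_s)^{1/n}=\sqrt{2\pi e}\,s\,(1+o(1))$. Call a cell *heaviest at $s$* if it attains $V(s)=\max_\sigma\mathbf v(K_s\cap\sigma)$. Each function $\mathbf v(K_s\cap\sigma)$ is continuous in $s$, and strictly increasing while its value is in $(0,1)$. Hence quantiles are continuous in $\delta$, and the cells with the lowest $\delta$-quantile are exactly the heaviest cells at $V^{-1}(\delta)$.

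Wall $i$ is the nearest grid hyperplane orthogonal to axis $i$. It has the form $\{x_i=-\xi_id_i\}$, where $d_i$ is uniform on $(0,1/2)$, $\xi_i$ is a uniform sign, and all these variables are independent. When $s\sqrt{\kappa n}<1/2$, no other grid hyperplane meets $K_s$. A cell meeting $K_s$ is then determined by its *crossing set* $B$, the set of walls separating it from $0$. Put $\tau_i=-1$ for $i\in B$ and $\tau_i=1$ otherwise.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $m=\varphi/\Phi$. Thus $m(a)$ is the mean of a standard normal variable conditioned to exceed $-a$. Set $w_i=\Gamma_{ii}^{1/2}$ and $\rho_{ij}=\Gamma_{ij}/(w_iw_j)$, and define

$$\ell_i(s)=\sum_{j\ne i}\frac{\Gamma_{ij}}{w_j}\,\xi_j\,m\!\left(\frac{d_j}{sw_j}\right),\qquad g_i(s)=s\,\ell_i(s),\qquad v_i=\sum_{j\ne i}\frac{\Gamma_{ij}^2}{w_j},\qquad \gamma_n=\frac1n\sum_i\sqrt{v_i},$$

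with $\ell_i(0)=0$. The process $g_i$ is independent of $(d_i,\xi_i)$. The number $\gamma_n$ measures the coupling between coordinates.

Informally, $g_i(s)$ is the amount by which the other walls displace coordinate $i$ of a uniform point of $K_s$. It has order $s^{3/2}$. The home cell loses when this displacement carries the center past wall $i$. Since the nearest walls are at distance about $1/n$, the critical scale is $s\approx n^{-2/3}$.

The terms of $\ell_i$ are independent and symmetric, and both $m(a)$ and $am'(a)$ are square integrable on $(0,\infty)$. Summing variances gives $\|\ell_i(s)\|_{L^2}\le C_0\sqrt{v_is}$ and $\|\ell_i'(s)\|_{L^2}\le C_0\sqrt{v_i/s}$, with $C_0$ absolute. The product rule and integration in $s$ give

$$\|g_i'(s)\|_{L^2}\le 2C_0\sqrt{v_is},\qquad \Big\|\sup_{r\le s}|\ell_i(r)|\Big\|_{L^2}\le 2C_0\sqrt{v_is}.\tag{1}$$

Below, $c$ and $C$ are positive constants that may depend on fixed parameters but not on $n$. In particular, $v_i\le C$ and $\sum_j\rho_{ij}^2\le C$. We write $L=\log n$, and $\tilde O$ hides powers of $L$. A quantity is *negligible* if it is uniformly smaller than every power of $1/n$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$.

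## 3 ASYMPTOTIC ANALYSIS

Fix $T>0$. Put $\bar s=Tn^{-2/3}$, $G_i=\sup_{s\le\bar s}|\ell_i(s)|$, and $A(q)=\{i:d_i\le q\}$. We use three nested sets of nearby walls,

$$A=A(n^{-2/3}L^3),\qquad D=A(n^{-4/5}),\qquad F=A(n^{-9/10}).$$

**Lemma 1** With probability tending to one, all of the following hold.

(a) For each of the three values of $q$ above, $|A(q)|\le4nq$, and $\sum_{j\in A(q)\setminus i}|\rho_{ij}|\le q\sqrt n\,L$ for all $i\in A(q)$. Also, at most $Cn^{5/6}$ walls meet $K_{\bar s}$.

(b) $\sum_{j\in A\setminus i}|\rho_{ij}|\le2L$ for every $i\le n$.

(c) $\sum_{i\in D}\sum_{j\in A\setminus i}\rho_{ij}^2=\tilde O(n^{-7/15})$ and $\sum_{i\in A}G_i^2=\tilde O(n^{-1/3})$.

(d) $d_i>2\bar sG_i$ for every $i\notin F$.

*Proof.* The counts in (a) follow from Chebyshev's inequality, since $K_{\bar s}$ has radius $O(n^{-1/6})$. The sum $S_i=\sum_{j\in A(q)\setminus i}|\rho_{ij}|$ is independent of $d_i$, with mean at most $Cq\sqrt n$ and variance at most $Cq$. So the probability that some $i\in A(q)$ violates (a) is at most $n\cdot2q\cdot Cq/(q^2nL^2)\to0$.

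For (b), the terms of $S_i$ lie in $[0,1]$ and its mean is $o(1)$. Hence $\mathbb Ee^{S_i}\le C$ and $P(S_i>2L)\le Cn^{-2}$. Part (c) follows from Markov's inequality and (1). Finally, by independence and (1),

$$P(n^{-9/10}<d_i\le2\bar sG_i)\le2n^{9/10}\,\mathbb E(2\bar sG_i)^2\le Cn^{-11/10},$$

and a union bound gives (d). □

The first theorem locates the heaviest cell, simultaneously at all scales up to $\bar s$.

**Theorem 1** For large $n$, on the event of Lemma 1, every heaviest cell at every $s\in(0,\bar s]$ satisfies

$$\tau_i\big(d_i+\xi_ig_i(s)\big)\ge-n^{-41/40}\qquad\text{for all }i.\tag{2}$$

*Proof.* Fix the grid and $s$. Let $X$ be uniform on $K_s$, and set $Y_i=\xi_iX_i/(sw_i)$ and $a_i=d_i/(sw_i)$. Then $Y$ is uniform on $\{y:y^\top R^{-1}y\le n\}$, where $R_{ij}=\xi_i\xi_j\rho_{ij}$. A cell corresponds to the event that $\tau_i(Y_i+a_i)>0$ for all $i$.

Let $k=|A|=\tilde O(n^{1/3})$. Write the principal submatrix as $R_A=I+J$, and let $\Theta=R_A^{-1}$. By (a), the absolute row sums of $J$ are at most $\theta=n^{-1/6}L^4$. The Neumann series gives $\Theta_{jj}=1+O(\theta^2)$ and $\sum_{l\ne j}|\Theta_{jl}|\le2\theta$. Also $\Theta_{jj}\ge1$, since $R_A$ is a correlation matrix. For $j\in A$ put

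$$\mu_j=-\sum_{l\in A\setminus j}\frac{\Theta_{jl}}{\Theta_{jj}}Y_l,\qquad W_j=Y_j-\mu_j .$$

The density of $Y_A$ is proportional to $(1-y^\top\Theta y/n)_+^{(n-k)/2}$. Given $Y_{A\setminus j}$, the density of $W_j$ is therefore proportional to

$$\Big(1-\frac{\Theta_{jj}x^2}{n-Q_j}\Big)_+^{(n-k)/2},\qquad Q_j=Y_{A\setminus j}^\top R_{A\setminus j}^{-1}Y_{A\setminus j}.$$

This is the law of a scaled coordinate of a uniform point in a ball of dimension $N=n-k+1$, and it is symmetric. A coordinate in the unit ball exceeds $x$ with probability at most $e^{-Nx^2/2}$, by the spherical cap bound (Ball 1997). Hence

$$P(|W_j|\ge x\mid Y_{A\setminus j})\le2e^{-x^2/4}.\tag{3}$$

If $|Y_{A\setminus j}|_\infty\le L$, then $Q_j\le2kL^2$ and $|\mu_j|\le\eta:=2\theta L=\tilde O(n^{-1/6})$. In that case, expanding the logarithm shows that the conditional density of $W_j$ is

$$\varphi(x)\big(1+\tilde O(n^{-1/3})\big)\qquad\text{for }|x|\le L.\tag{4}$$

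*Step 1: Removing distant walls.* For $B\subset A$, let $O_B$ be the event that $\tau_j(Y_j+a_j)>0$ for all $j\in A$. Let $p_B=P(O_B)$ and $p^*=\max_Bp_B$. Put $h_j=\max(L,|Y_{A\setminus j}|_\infty)$, so that $|\mu_j|\le h_j/2$. If $|Y_A|_\infty>L$, the largest coordinate $j$ satisfies $|Y_j|\ge h_j$, and hence $|W_j|\ge L/2$. Dropping the constraint on $Y_j$ and applying (3) gives

$$P(O_B,\ |Y_A|_\infty>L)\le\sum_{j\in A}2e^{-L^2/16}(p_B+p_{B\triangle\{j\}})\le4ke^{-L^2/16}p^*.\tag{5}$$

For $j\notin A$, the conditional law of $Y_j$ given $Y_A$ is centered at $R_{jA}\Theta Y_A$. Its tails obey (3), by the same argument applied to $A\cup\{j\}$. When $|Y_A|_\infty\le L$, this center has absolute value at most $4L^2$ by (b), whereas $a_j\ge cL^3$.

So the probability that $O_B$ occurs and some wall outside $A$ is crossed is a negligible multiple of $p^*$. Consequently a heaviest cell has crossing set $B\subset A$, and $1-p_B/p^*$ is negligible. Fix this $B$.

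*Step 2: Removing one wall.* For $i\in A$, let $\nu_i$ be the law of $Y_A$ conditioned on $O_B\cup O_{B\triangle\{i\}}$, with expectation $\mathbb E_i$. Up to negligible errors, $\nu_i(O_B)\ge1/2$, and $\nu_i(|Y_A|_\infty\le L)=1$ by (5). Since $|Y_A|_\infty\le\sqrt n$, the exceptional event also contributes negligibly to the expectations below.

Let $\Psi$ be the conditional distribution function of $W_i$. By symmetry,

$$\nu_i(O_B)=\mathbb E_i\,\Psi\big(\tau_i(a_i+\mu_i)\big).$$

If $i\in B$ and $a_i>2\eta$, then (4) bounds this by $1/2-c\eta$, a contradiction. Thus $a_i\le2\eta$ on $B$. This gives $d_i=\tilde O(n^{-5/6})$ on $B$, so $B\subset D$.

For $|x|\le3\eta$, (4) gives $\Psi(x)=1/2+\varphi(0)x+\tilde O(n^{-1/2})$. Therefore, when $a_i\le2\eta$,

$$\tau_i(a_i+\mathbb E_i\mu_i)\ge-\tilde O(n^{-1/2}).\tag{6}$$

When $a_i>2\eta$, we have $\tau_i=1$ and (6) is immediate.

*Step 3: Computing the displacement.* Fix $i\in D$ and put $b=\Theta\,\mathbb E_iY_A$, so that $b_j=\Theta_{jj}\mathbb E_iW_j$. Wall $i$ has been removed, so $b_i=0$.

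For $j\ne i$, under $\nu_i$ and given $Y_{A\setminus j}$, the variable $W_j$ is restricted to the half-line $\tau_jW_j>-\tau_j(a_j+\mu_j)$. Outside the exceptional event, Step 2 gives $\tau_j(a_j+\mu_j)\ge-1$. By (3) and (4), the conditional mean of $W_j$ is then

$$\tau_j\,m\big(\tau_j(a_j+\mu_j)\big)+\tilde O(n^{-1/3}).$$

Define $z_j=\tau_jm(\tau_ja_j)$ for $j\ne i$, and $z_i=0$. The function $m$ and its first two derivatives are bounded on $[-1,\infty)$, and $\eta^2=\tilde O(n^{-1/3})$. Taylor's formula gives

$$|b_j-z_j|\le C|\mathbb E_i\mu_j|+\tilde O(n^{-1/3}).$$

On the other hand, $\mathbb E_iY_A=b+Jb$, so

$$\mathbb E_i\mu_j=(Jb)_j+b_j(1-1/\Theta_{jj}).$$

The last term is $\tilde O(n^{-1/3})$, and it vanishes for $j=i$. Summing squares over $A$ gives $|b-z|\le C|Jb|+\tilde O(n^{-1/6})$. The operator norm of $J$ is at most $\theta\to0$, so

$$|b-z|\le C|Jz|+\tilde O(n^{-1/6}).$$

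Let $z_j^+=m(a_j)$ for $j\in A$. The terms of $\ell_j$ with indices outside $A$ are negligible, so $(Jz^+)_j=\xi_j\ell_j(s)/w_j$ up to a negligible error. By (c), $|Jz^+|=\tilde O(n^{-1/6})$.

The vector $z-z^+$ has bounded entries and is supported on $B\cup\{i\}\subset D$. By (c), the columns of $J$ indexed by $D$ have Frobenius norm $\tilde O(n^{-7/30})$. Hence

$$|J(z-z^+)|\le\tilde O(n^{-7/30})\,|D|^{1/2}=\tilde O(n^{-2/15}),$$

and so $|b-z|=\tilde O(n^{-2/15})$. Row $i$ of $J$ also has norm $\tilde O(n^{-7/30})$. Therefore

$$\mathbb E_i\mu_i=(Jb)_i=(Jz)_i+\tilde O(n^{-11/30})=\frac{\xi_i\ell_i(s)}{w_i}+O\Big(\sum_{j\in B\setminus i}|\rho_{ij}|\Big)+\tilde O(n^{-11/30}).$$

Substituting into (6) and multiplying by $sw_i$, we obtain for every $i\in D$

$$\tau_i\big(d_i+\xi_ig_i(s)\big)\ge-C\bar s\sum_{j\in B\setminus i}|\rho_{ij}|-\tilde O(n^{-31/30}).\tag{7}$$

*Step 4: Bounding the interaction between crossings.* By (a) for $D$, the sum in (7) is at most $n^{-3/10}L$. Thus every $i\in B$ has $d_i\le\bar sG_i+\tilde O(n^{-29/30})$. By (d), this is impossible for $i\notin F$, so $B\subset F$.

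For $i\in F$, part (a) now bounds the sum by $n^{-2/5}L$. The right side of (7) is then at least $-\tilde O(n^{-31/30})$, which proves (2). For $i\notin F$, we have $\tau_i=1$, and (2) follows from (d). □

We can now compute the probability of selecting the home cell. For $t>0$, define

$$\delta_n(t)=\big(\sqrt{2\pi e}\;t\,n^{-2/3}\big)^n .$$

**Theorem 2** Fix $t>0$ and let $s_0=tn^{-2/3}$. For every sequence $H_n$ with condition number at most $\kappa$,

$$P(\delta_n(t)\text{ is correct})=e^{-\Lambda_n}+o(1),\qquad P(\delta^*>\delta_n(t))=e^{-\Lambda_n^*}+o(1),$$

where

$$\Lambda_n=\sum_i\mathbb E|g_i(s_0)|,\qquad\Lambda_n^*=2\sum_i\mathbb E\max_{0\le s\le s_0}g_i(s).$$

Moreover, $\Lambda_n\le\Lambda_n^*\le4C_0\gamma_nt^{3/2}$. In particular, $n^{2/3}(\delta^*)^{1/n}$ is bounded away from zero in probability.

*Proof.* The bounds follow from symmetry and (1). Take $T=2t$. Let $\mathcal I=\{s_0\}$ for the first probability and $\mathcal I=[0,s_0]$ for the second. Put

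$$M_i^\pm=\max_{s\in\mathcal I}(\pm g_i(s))_+,\qquad N_i=\max_{s\in\mathcal I}(-\xi_ig_i(s))_+,\qquad\mathcal E=\{d_i>N_i\text{ for all }i\}.$$

Then $\Lambda=\sum_i\mathbb E(M_i^++M_i^-)$ equals $\Lambda_n$ or $\Lambda_n^*$, respectively. We use the following fact twice: if $(U,U')$ is independent of $d_i$, then $d_i$ lies between $U$ and $U'$ with probability at most $2\mathbb E|U-U'|$.

*Step 1: Reduction to $\mathcal E$.* On the event of Lemma 1, at most $2^{Cn^{5/6}}$ cells meet $K_{\bar s}$. Thus $2^{-Cn^{5/6}}\mathbf v(K_s)\le V(s)\le\mathbf v(K_s)$ for $s\le\bar s$. It follows that $\hat s=V^{-1}(\delta_n(t))$ satisfies $|\hat s/s_0-1|\le\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$. Set

$$\omega_i=n^{-41/40}+\int_{(1-\epsilon_n)s_0}^{(1+\epsilon_n)s_0}|g_i'(s)|\,ds .$$

By (1), $\sum_i\mathbb E\omega_i\to0$. So with probability tending to one, $|d_i-N_i|>\omega_i$ for every $i$. Assume this holds. The scales that matter are $s=\hat s$ for the first probability and $s\in(0,\hat s]$ for the second.

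If $\mathcal E$ holds, then $d_i+\xi_ig_i(s)>n^{-41/40}$ for all $i$ at all these scales. By Theorem 1, the home cell is the only heaviest cell there. In the second case, continuity of quantiles then gives $\delta^*>\delta_n(t)$.

If $\mathcal E$ fails, then $d_i+\xi_ig_i(s)<-n^{-41/40}$ for some $i$ at one of these scales. By Theorem 1, the home cell is not heaviest there, so another cell has a strictly lower quantile. It remains to compute $P(\mathcal E)$.

*Step 2: Concentration.* We have

$$g_i(s)=\sum_{j\ne i}\frac{\Gamma_{ij}}{w_j}\,\xi_j\int_0^s\psi\Big(\frac{d_j}{rw_j}\Big)dr,$$

where $\psi(a)=m(a)-am'(a)$ is bounded on $[0,\infty)$. Write $\sum_iM_i^+=\sum_i\chi_ig_i(s_i)$, with maximizers $s_i\in\mathcal I$ and $\chi_i\in\{0,1\}$. Let $e(r)$ be the vector with entries $\chi_i\mathbf 1\{r\le s_i\}$, and let $\Gamma^\circ$ be $\Gamma$ with its diagonal removed.

Keeping $\chi_i$ and $s_i$ fixed shows that resampling $(d_j,\xi_j)$ lowers $\sum_iM_i^+$ by at most $C\int_0^{s_0}|(\Gamma^\circ e(r))_j|\,dr$. The squares of these bounds sum to at most

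$$Cs_0\int_0^{s_0}|\Gamma^\circ e(r)|^2\,dr\le Cns_0^2=O(n^{-1/3}).$$

The Efron–Stein inequality states that $\operatorname{Var}U\le\sum_j\mathbb E(U-U^{(j)})_+^2$, where $U^{(j)}$ is $U$ with its $j$th independent input resampled (Boucheron, Lugosi, and Massart 2013). Applying it to both signs gives $\sum_i(M_i^++M_i^-)-\Lambda\to0$ in probability.

*Step 3: Independence.* Let $q=n^{-9/10}$. For each $j\in F$, replace $(d_j,\xi_j)$ by a fresh pair whose distance is uniform on $(q,1/2)$. Leave the other pairs unchanged. The modified array is independent of $F$ and of the original pairs indexed by $F$.

Define $\tilde g_i$ and $\tilde M_i^\pm$ from the modified array. Define $\tilde N_i$ from $\tilde g_i$ and the original sign $\xi_i$. Since $|g_i-\tilde g_i|\le Cs_0\sum_{j\in F\setminus i}|\rho_{ij}|$ on $\mathcal I$, and $x-\min(q,x)\le x^2/q$ for $x\ge0$, (1) gives

$$\sum_i\mathbb E\big|M_i^\pm-\min(q,\tilde M_i^\pm)\big|\le Cs_0qn^{3/2}+\frac{C}{nq}\to0.\tag{8}$$

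The pair $(N_i,\tilde N_i)$ is independent of $d_i$. So $\mathcal E$ differs by an event of probability $o(1)$ from the event that $d_i>\min(q,\tilde N_i)$ for all $i$.

Given the modified array, the events $\{d_i\le\min(q,\tilde N_i)\}$ are independent, with probabilities

$$\pi_i=\min(q,\tilde M_i^+)+\min(q,\tilde M_i^-)\le2q.$$

By Step 2 and (8), $\sum_i\pi_i-\Lambda\to0$ in probability. Since $\Lambda$ is bounded,

$$P(\mathcal E)=\mathbb E\prod_i(1-\pi_i)+o(1)=e^{-\Lambda}+o(1).\qquad\square$$

When the coupling is spread over many coordinates, the answer depends on $H$ only through $\gamma_n$. Let $\mathcal W$ be a standard Brownian motion, and let $Z(t)=t\int_0^\infty m(x/t)\,d\mathcal W(x)$, with $Z(0)=0$. Define the absolute constants

$$c_1=2\Big(\frac1\pi\int_0^\infty m(a)^2\,da\Big)^{1/2}\approx0.64,\qquad c_2=2\sqrt2\;\mathbb E\max_{0\le t\le1}Z(t)\in[c_1,\infty).$$

**Theorem 3** Suppose in addition that $\max_{i\ne j}|\Gamma_{ij}|=o(n^{-1/3})$ and $\gamma_n\to\gamma>0$. Then for every $t>0$,

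$$P(\delta_n(t)\text{ is correct})\to e^{-c_1\gamma t^{3/2}},\qquad P(\delta^*>\delta_n(t))\to e^{-c_2\gamma t^{3/2}}.$$

Thus $n^{2/3}(\delta^*)^{1/n}$ converges in distribution to a Weibull variable with shape $3/2$.

*Proof.* Take any sequence of indices $i=i_n$, and pass to a subsequence along which $v_i\to v$. On bounded intervals, the process $t\mapsto ng_i(tn^{-2/3})$ is a sum of independent centered terms that are uniformly $o(1)$. The substitution $d_j=n^{-2/3}w_jx$ shows that its covariance tends to

$$2v\,tt'\int_0^\infty m(x/t)\,m(x/t')\,dx.$$

By Lindeberg's theorem, its finite-dimensional distributions converge to those of $\sqrt{2v}\,Z$. By (1), its increments have second moment at most $C|t-t'|^2$, which gives tightness. Also by (1), its supremum is bounded in $L^2$. So the expectations of its absolute value and of its maximum converge. Since the indices were arbitrary, the approximation by $\sqrt{2v_i}\,Z$ holds for these expectations uniformly in $i$.

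The process $Z(\lambda\,\cdot)$ has the law of $\lambda^{3/2}Z$, and $\operatorname{Var}Z(1)=\int_0^\infty m^2$. Averaging over $i$ gives $\Lambda_n\to c_1\gamma t^{3/2}$ and $\Lambda_n^*\to c_2\gamma t^{3/2}$. Theorem 2 completes the proof. □

Levels used in practice, such as $0.05$, are far above $\delta_n(t)$. A separate argument shows that they fail, and it does not require dense coupling.

**Theorem 4** Let $H_n$ be as in Section 2, with $\sum_{i\ne j}H_{ij}^2\ge\alpha n$ for a fixed $\alpha>0$. There is $c=c(\alpha,\kappa)>0$ such that, with probability tending to one, some cell touching $\sigma_0$ has a strictly lower $\delta$-quantile than $\sigma_0$ for every $\delta\in[e^{-cn},1-e^{-cn}]$.

*Proof.* A $\lambda$-Lipschitz function of a uniform point in a unit cube deviates from its mean by $x$ or more with probability at most $2e^{-\pi x^2/\lambda^2}$ (Ledoux 2001).

The center $u$ of $\sigma_0$ is uniform on $[-1/2,1/2]^n$. Put $r_i=(2|(Hu)_i|-H_{ii})_+$ and $\beta_i=(\sum_{j\ne i}H_{ij}^2)^{1/2}\le\kappa$. By symmetry and the Paley–Zygmund inequality, $\sum_{j\ne i}H_{ij}u_j\ge\beta_i/5$ with probability at least $1/24$. Independently, $H_{ii}u_i\ge H_{ii}/2-\beta_i/10$ with probability at least $\beta_i/(10\kappa)$. On both events $r_i\ge\beta_i/5$, so $\mathbb Er_i\ge c\beta_i^2$. The sum $\sum_ir_i$ is $2\kappa\sqrt n$-Lipschitz in $u$. Hence it exceeds $cn$ with probability tending to one.

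Fix such a $u$. Independently for each $i$ with $r_i>0$, set $z_i=-\operatorname{sign}(Hu)_i$ with probability $p$. Set all other entries of $z$ to zero. Then

$$\mathbb E[f(u+z)-f(u)]\le-p\sum_ir_i+\kappa p^2n.$$

Taking $p$ small shows that some $z\in\{-1,0,1\}^n$ has $f(u+z)\le f(u)-cn$.

The mean of $f$ over a cell is its value at the center plus $\operatorname{tr}H/12$. So the means over $\sigma_0$ and $\sigma_0+z$ differ by at least $cn$. On both cells $f$ is $C\sqrt n$-Lipschitz. In each cell, therefore, all but a fraction $2e^{-cn}$ of the values lie strictly on that cell's side of the midpoint of the two means. Decreasing $c$ proves the claim. □

Quadratics determine the behavior of smooth objectives on fine grids.

**Corollary 1** For each $n$, let $f$ be continuous on a compact domain, with a unique global minimizer $x^*$ in its interior. Suppose $f$ is twice differentiable at $x^*$, with Hessian a positive multiple of $H_n$. Use a randomly shifted grid of side $\varepsilon$. Under their respective assumptions on $H_n$, Theorems 2–4 hold for $f$, with each probability replaced by its lower or upper limit as $\varepsilon\to0$.

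*Proof.* Fix $n$ and the shift, measured in cell widths from $x^*$. Up to a constant factor, $\varepsilon^{-2}(f(x^*+\varepsilon x)-f(x^*))$ converges to $x^\top Hx$ uniformly on bounded sets. It is also at least $c_f|x|^2$ on its domain, for some $c_f>0$ independent of $\varepsilon$. So only finitely many cells can compete with $\sigma_0$, and their rescaled quantiles converge uniformly in $\delta$.

For the quadratic, each quantile extends continuously to $\delta=0$ as the minimum over the cell. At $\delta=0$, the home cell almost surely wins strictly. The proofs above show that, outside an event whose probability vanishes as $n\to\infty$, one of two things happens. Either $\sigma_0$ wins strictly on the whole compact set of levels concerned, or it loses strictly at the levels claimed. Both alternatives persist for small $\varepsilon$, and Fatou's lemma finishes the proof. □

## 4 OVERLAPPING CELLS

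The failures above are caused by the grid. Among all translates of a cube, the one centered at $0$ captures the most of every $K_s$ (Anderson 1955). Shifted grids are a standard way to reduce such effects in histograms (Scott 1985), and Anikin et al. (2026) use overlap in box splitting. Here a half-cell overlap already gives a large gain.

**Theorem 5** Let $f$ be a quadratic as in Section 2. Consider all unit cubes with centers in an arbitrary translate of $\frac12\mathbb Z^n$, and put $s_1=(32\kappa\log(8n))^{-1/2}$. If

$$0<\delta\le\tfrac34\,\mathbf v(K_{s_1})=\left(\frac{\pi e+o(1)}{16\kappa\log n}\right)^{n/2},$$

then every cube with the lowest $\delta$-quantile contains the minimizer.

*Proof.* Some cube in the family contains $[-1/4,1/4]^n$. For $s\le s_1$ and $X$ uniform on $K_s$, the cap bound gives

$$P(|X|_\infty>1/4)\le2n\,e^{-1/(32\kappa s^2)}\le1/4.$$

So this cube holds at least three quarters of $K_s$. A cube that misses $0$ holds at most half, by symmetry. Hence every heaviest cube at every $s\le s_1$ contains $0$. The largest intersection volume reaches $\delta$ at some $s\le s_1$, which proves the claim. □

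## 5 EXAMPLES

1. **Separable quadratic.** Let $H$ be diagonal. Any cell other than $\sigma_0$ can be reflected toward $0$ across one of its faces, and the reflection strictly lowers $f$ at interior points. Thus $\delta^*=1$ almost surely.

2. **Randomly rotated quadratic.** Let $\Gamma=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O^\top$, with $O$ uniform on $SO(n)$ and the normalization of Section 2. Suppose the empirical mean and variance of the eigenvalues tend to $\bar\lambda$ and $\varsigma^2>0$. Each entry of $\Gamma$ and $\Gamma^2$ is a $C$-Lipschitz function of $O$, and the means of these matrices are multiples of $I$. By concentration on $SO(n)$ (Meckes 2019), all entries are within $C\sqrt{L/n}$ of their means with probability tending to one. Theorem 3 therefore applies with $\gamma=\varsigma\bar\lambda^{-1/4}$. A rotation alone takes $\delta^*$ from $1$ to $n^{-2n/3}e^{O(n)}$.

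3. **Rosenbrock function.** This is one of the test problems of Linz, Huang, and Zabinsky (2016). Its quadratic part at the minimizer is $\sum_{i<n}[100(x_{i+1}-2x_i)^2+x_i^2]$. The condition number is bounded in $n$, and the assumption of Theorem 4 holds. Letting $\varepsilon\to0$ and then $n\to\infty$, any fixed level selects a wrong cell with probability tending to one.

4. **Convex function with a kink.** Let $h=(1,\dots,1)/(2\sqrt n)$ and $f(x)=\min\{r\ge0:|x-rh|\le r\}$. This function is convex and lies between $\frac23|x|$ and $2|x|$. Its level set $\{f\le r\}$ is a ball of radius $r$ centered at $rh$. By reflection, the heaviest cell is the one containing that center. At $r=t/\sqrt n$, the center has stayed in $\sigma_0$ with probability $(1-t/(2n))^n\to e^{-t/2}$. Only $O(\sqrt n)$ walls meet the ball, so the corresponding level is $(\sqrt{2\pi e}\,t(1+o(1))/n)^n$. Hence $n(\delta^*)^{1/n}/\sqrt{2\pi e}$ has an exponential limit with mean $2$. Convexity and well-rounded level sets alone do not give the exponent $2/3$.

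## 6 DISCUSSION

For well-conditioned, densely coupled quadratics, the critical level is $n^{-2n/3}$ up to a factor $e^{O(n)}$. This is far above the level $n^{-3n/2}$ certified by the earlier argument, but it is still too small to use in high dimension. At levels below $\delta^*$, the quantile estimator equals the sample minimum until a cell contains $n^{2n/3}e^{-O(n)}$ points. Thus, on these problems, choosing $\delta<\delta^*$ gives up the protection from outliers that motivates quantile ranking. A wrong cell may still contain very good points, and our results do not limit the method's value for finding them.

Several cases remain open. We have not proved that every level between the window of Theorem 3 and the range of Theorem 4 fails. For sparse coupling, Theorem 2 gives a lower bound on $\delta^*$ that need not be sharp. For nonquadratic objectives, Corollary 1 does not say how fine the grid must be as $n$ grows.
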